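\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hxi}{\widehat{\xi}}
\newcommand{\oX}{\overline{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{The optimal high-gain order of a one-sided Luenberger-like observer
for some anthracnose models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fotsa Mbogne, Houpa Danga and B\'ekoll\'e estimate the inhibition rate of
anthracnose from the berry volume with a correction that can only raise the
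estimate. We ask how accurate this observer can be when its gain is a function
of time, fixed in advance and bounded by a large number $k$. We assume smooth
coefficients and a positive sensitivity of the growth to the inhibition rate.
We construct gains whose worst-case error is $O(k^{-\gamma})$ at every positive
time, for each $\gamma$ below an explicit number $\gamma_*$ given by a renewal
function. For the within-host model with strictly monotone sensitivity, we
prove that no larger order holds at every positive time, and that constant
gains give no positive order. The construction extends to the spatial model
with time-independent diffusion and Lipschitz initial data.
\end{abstract}

\section{Introduction}

Anthracnose is a fungal disease of coffee berries and other tropical fruits.
The control strategies computed in \cite{fotsa,fotsa2} depend on the inhibition
rate $\theta$, which is much harder to measure than the berry volume $v$. In
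the model of \cite{source}, these two quantities satisfy
\begin{align}
\partial_t\theta&=\alpha(t,x)\left(1-w(t,x)\theta\right)+\dv(A\nabla\theta),
\label{m1}\\
\partial_tv&=\beta(t,x,\theta)
\left(1-\frac{v}{(1+\eps-\theta)\eta(t,x)v_{\max}}\right)\label{m2}
\end{align}
in a domain $U\subset\mathbb{R}^3$, with no flux through $\partial U$. The
functions $\alpha,\beta,\eta$ describe the environment, and $w\geq1$ describes
the effect of fungicides. The within-host model is obtained by dropping $x$ and
the diffusion term.

The observers of \cite{source} contain two corrections. One uses the time
derivative of the rot proportion, and we set its gain to zero. The other uses
only $v$, and gives
\begin{align}
\partial_t\hth&=\alpha(1-w\hth)+\dv(A\nabla\hth)
+K\left(1-\frac{v}{\hv}\right)_+(1+\eps-\hth),\label{o1}\\
\partial_t\hv&=\beta(t,x,\hth)
\left(1-\frac{\hv}{(1+\eps-\hth)\eta v_{\max}}\right),\label{o2}
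\end{align}
where $a_+=\max\{a,0\}$. As in the simulations of \cite{source}, we take
\begin{equation}
\hth(0)=0,\qquad \hv(0)=v(0)=v_0.\label{o3}
\end{equation}
That paper gives stability conditions for large times. It allows
time-dependent gains $K\geq0$, but remarks that nothing is lost by taking them
constant. Its simulations with $K=10^3$ show an unstable behaviour, which the
authors tentatively attribute to the fixed sign of the correction. The later
work \cite{filter} turns to stochastic filtering.

Our aim is to find out what a large gain can achieve in
\eqref{o1}--\eqref{o3}. The initial rate $\theta_0=\theta(0)$ is only known to
lie in an interval $I$. A \emph{gain} is a bounded measurable function
$K\geq0$. It may depend on the model, on $v_0$ and on $I$, but not on
$\theta_0$ or on later measurements.

\begin{definition}
For the within-host model, set
\[
\err(K,T)=\sup_{\theta_0\in I}|\theta(T)-\hth(T)|,\qquad
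\mathcal{E}(k,T)=\inf_{0\leq K\leq k}\err(K,T).
\]
An order $\gamma$ is \emph{attainable} if, for every $T>0$,
$\mathcal{E}(k,T)=O(k^{-\gamma})$ as $k\to\infty$.
\end{definition}

The answer depends on two numbers. The first is the order $n\geq0$ to which
$\beta$ vanishes at $t=0$. The second is $D=\log(\max_Ic/\min_Ic)$, where $c$
is the sensitivity defined in \eqref{sens}. If the coefficients are smooth and
$c$ is positive and strictly monotone on $[0,\max I]$, we prove that the
supremum of the attainable orders is
\begin{equation}
\gamma_*=\frac{n+1}{2(n+2)H(D)},\qquad
H(D)=1+\sum_{j\geq1}\mathbb{P}\Big(\prod_{i=1}^j(1-V_i^2)\geq\exp(-D)\Big),
\label{gstar}
\end{equation}
where the $V_i$ are independent and uniform on $[0,1]$.

Here is an informal explanation for $n=0$. For small errors, the volume error
behaves like a solution of $z''+cK(t)z_+=0$, and $z'$ is proportional to
$\theta-\hth$. This is an unknown mass hitting a one-sided spring. A constant
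stiffness makes it bounce. The stiffness $K=1/(4c't^2)$ slows down all masses
with $c\leq c'$, and releases the others with about the speed that they have
already reached. So one should start with $c'=\max_Ic$ and lower $c'$ slowly,
releasing each mass once it is slow enough. Asking all masses to leave with the
same speed gives a renewal equation. The main difficulty is to show that no
other gain, however irregular, does better.

Several ingredients are classical. The threshold $1/4$ and the Riccati method
belong to the oscillation theory of Kneser and Hille \cite{hille}. The relation
between a growth exponent $r$ and a coupling constant $4r(1-r)$ also underlies
the optimal Hardy weights of \cite{dfp}. Gains decaying like $t^{-2}$ occur in
growing-memory least-squares filters \cite{morrison}. Steering a continuum of
systems with one input is the subject of ensemble control \cite{li}; see
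\cite{springs} for oscillators with an additive input. We have not found the
present minimax problem or the exponent \eqref{gstar} in the literature. Our
lower bound concerns the observer \eqref{o1}--\eqref{o3}. It does not apply to
other designs, such as the high-gain observers of \cite{gho}, which correct
both equations with both signs.

Section \ref{sec2} gives the assumptions. Section \ref{sec3} treats the
within-host model: the gains are designed in subsection \ref{sec31}, their
order is shown to be optimal in subsection \ref{sec32}, and it is evaluated in
subsection \ref{sec33}. Section \ref{sec4} treats the spatial model, and
section \ref{sec5} concludes.

\section{Modelling assumptions and well-posedness}\label{sec2}

We state the assumptions for the within-host model. Their spatial form is given
in section \ref{sec4}.

\begin{assumption}\label{A1}
The functions $\alpha\geq0$ and $w\geq1$ are continuous, $\eta>0$ is of class
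$C^2$, $\eps\in\left]0,1\right[$ and $v_0>0$. Moreover
$\beta(t,\theta)=t^n\beta_0(t,\theta)$, where $n\geq0$ is an integer and
$\beta_0\geq0$ is of class $C^2$ on $\mathbb{R}_+\times[-1,2]$.
\end{assumption}

We write \eqref{m2} as $d_tv=t^nf(t,\theta,v)$. The growth clock $\sigma$ and
the sensitivity $c$ are
\begin{equation}
\sigma=\frac{t^{n+1}}{n+1},\qquad
c(\theta)=-\frac{1+\eps-\theta}{v_0}\,\partial_\theta f(0,\theta,v_0).
\label{sens}
\end{equation}

\begin{assumption}\label{A2}
$I=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+<1$, and $c>0$ on
$[0,\theta_+]$.
\end{assumption}

\begin{assumption}\label{A3}
The function $c$ is strictly monotone on $[0,\theta_+]$.
\end{assumption}

Assumption \ref{A2} says that inhibition slows the growth. Assumption \ref{A3}
is used only for lower bounds. Both conditions on $c$ hold if $\beta_0$ is
positive and independent of $\theta$, since $c$ is then proportional to
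$1/(1+\eps-\theta)$. We set $c_+=\max_Ic$ and $D=\log(c_+/\min_Ic)$.

\begin{proposition}\label{wp}
Under Assumption \ref{A1}, for every gain and every
$\theta_0\in\left]0,1\right[$, the within-host system \eqref{m1}--\eqref{o3}
has a unique global absolutely continuous solution. It satisfies
$0\leq\theta<1$, $0\leq\hth<1+\eps$ and $v,\hv>0$.
\end{proposition}

\begin{proof}
The right-hand side is locally Lipschitz in the state, so Carath\'eodory's
theorem gives a unique local solution. The equation for $\theta$ is linear and
preserves $\left[0,1\right[$. The volumes solve linear equations with
nonnegative sources, so they remain positive and $0\leq(1-v/\hv)_+\leq1$. Hence
$\hth\geq0$ and $d_t(1+\eps-\hth)\geq-(\alpha w+K)(1+\eps-\hth)$. On bounded
time intervals, the solution therefore stays in a compact subset of the domain
of the equations.
\end{proof}

In \cite{source} the correction is also switched off when
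$\hth\notin\left]0,1\right[$. We have omitted this cut-off. It does not affect
our results if $\alpha>0$ for almost every $t$, as in the simulations of
\cite{source}. Indeed, $\hth$ is then positive for $t>0$, and all trajectories
used in our proofs satisfy $\hth<1$.

We close with the properties of $H$. Let $Y_i=-\log(1-V_i^2)$ and, for
$a\geq0$,
\[
R(a)=\tfrac12\mathbb{P}(Y_1>a)=\tfrac12\Big(1-\sqrt{1-\exp(-a)}\Big).
\]
Then $H(a)=\sum_{j\geq0}\mathbb{P}(Y_1+\dots+Y_j\leq a)$ is the renewal
function of the $Y_i$ \cite[Chapter XI]{feller}. It is finite, and the only
atom of the measure $dH$ is a unit mass at $0$. We have
\begin{equation}
4R(a)(1-R(a))=\exp(-a),\qquad
\int_{[0,a]}R(a-a')\,dH(a')=\tfrac12.\label{ren}
\end{equation}
The second identity follows by decomposing according to the last partial sum
that lies in $[0,a]$.

\section{Optimal observation for the within-host model}\label{sec3}

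Assumptions \ref{A1} and \ref{A2} hold throughout this section. The letter $C$
denotes positive constants which may change from line to line and are uniform
in $\theta_0\in I$. Vectors carry the maximum norm.

\subsection{Theoretical design of the gains}\label{sec31}

Fix an integer $N\geq1$ and a small $\omega>0$, and let $h=D/N$. Let $L$ be a
large parameter. In this subsection, $C$ may depend on $N$ and $\omega$ but not
on $L$. Set
\[
s_0=\omega^2L,\qquad s_j=s_0+LH(jh)\quad(1\leq j\leq N),\qquad
\delta=\exp(-s_N-\omega L).
\]
In terms of the logarithmic time $s=\log(1+\sigma/\delta)$, the gain is
\begin{equation}
K(t)=\frac{\kappa(s)\,t^n}{c_+(\sigma+\delta)^2},\qquad
\kappa(s)=\begin{cases}
\kappa_0,&0\leq s<s_0,\\
\frac14\exp(jh),&s_j\leq s<s_{j+1},\ 0\leq j<N,\\
0,&s\geq s_N.
\end{cases}\label{gain}
\end{equation}
The small constant $\kappa_0$ is chosen below. Let $t_*$ be the time at which
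$s=s_N$, let $J=dt/ds=(\sigma+\delta)/t^n$, and let
$\ell=\exp(-\omega L/(4n+4))$. Then
\begin{equation}
\int_0^{s_N}J\,ds=t_*\leq C\ell^4,\qquad
\sup K\leq C\exp\Big(\frac{n+2}{n+1}\big(H(D)+\omega+\omega^2\big)L\Big).
\label{size}
\end{equation}

Put $p_0=-\partial_\theta f(0,\theta_0,v_0)$ and
\[
X=(e,y),\qquad e=\theta-\hth,\qquad y=\frac{\hv-v}{p_0(\sigma+\delta)}.
\]
With primes denoting $d/ds$, we have $X(0)=(\theta_0,0)$ and
\begin{equation}
e'=-J\alpha we-\frac{\kappa p_0(1+\eps-\hth)}{c_+\hv}\,y_+,\qquad
y'=\frac{f(t,\hth,\hv)-f(t,\theta,v)}{p_0}-y.\label{exact}
\end{equation}
Freezing the coefficients at $t=0$ and dropping the term in $J$ gives the field
\[
F(s,X)=\Big(-\lambda(s)\Big(1+\frac{e}{1+\eps-\theta_0}\Big)y_+,\ g(e)-y\Big),
\]
where
\[
\lambda(s)=\frac{\kappa(s)c(\theta_0)}{c_+},\qquad
g(e)=\frac{f(0,\theta_0-e,v_0)-f(0,\theta_0,v_0)}{p_0}=e+O(e^2).
\]
Since $f$ is $C^2$, the system \eqref{exact} has the form
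\begin{equation}
X'=F(s,X)+\mathbf r,\qquad|\mathbf r|\leq C(J+\ell)|X|,\label{pert}
\end{equation}
as long as $s\leq s_N$, $y$ is bounded, and $\theta-e$ and $\theta_0-e$ lie in
$[-1,1]$.

Choose $b_0\geq1$ such that $e/b_0\leq g(e)\leq b_0e$ and
$1+e/(1+\eps-\theta_0)\leq b_0$ whenever $\theta_0\in I$ and
$0\leq e\leq\theta_0$. We take $\kappa_0=1/(8b_0^3)$.

We compare $X$ with a reference trajectory $\oX=(\bar e,\bar y)$. It starts
from $(\theta_0,0)$, solves $X'=F(s,X)$ on $[0,s_0]$, and solves
\begin{equation}
e'=-\lambda y_+,\qquad y'=e-y\label{pl}
\end{equation}
on $[s_0,s_N]$. On this second interval, let $\chi$ be the indicator of
$\{\bar y>0\}$, and let $\Phi(s,s')$ be the evolution matrix of the linear
system $e'=-\lambda\chi y$, $y'=e-y$. Define
\[
\varrho=\frac{\chi}{2}\Big(1-\sqrt{(1-4\lambda)_+}\Big)\in[0,\tfrac12],\qquad
\Lambda(s,s')=\exp\Big(-\int_{s'}^s\varrho\Big).
\]

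\begin{proposition}\label{ref}
For large $L$, the following statements hold.
\begin{enumerate}
\item[$(i)$] $C^{-1}\exp(-s)\leq|\oX(s)|\leq C\exp(-s/C)$ and
$0<\bar e\leq\theta_0$ on $[0,s_0]$.
\item[$(ii)$] For $s_0\leq s'\leq s\leq s_N$,
\[
\|\Phi(s,s')\|\leq L^C\Lambda(s,s'),\qquad
|\oX(s)|\geq L^{-C}\Lambda(s,s')|\oX(s')|.
\]
\item[$(iii)$] $|\bar y|\geq|\oX|/2$ on $[s_0,s_N]$, except on one interval of
length at most $2$.
\item[$(iv)$] $\int_{s_0}^{s_N}\varrho\geq\frac L2\big(1-\sqrt h\,H(D)\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u=\bar y/\bar e$.

$(i)$ On $[0,s_0]$,
\[
u'=\frac{g(\bar e)}{\bar e}-u
+\lambda\Big(1+\frac{\bar e}{1+\eps-\theta_0}\Big)u^2.
\]
The last term lies in $[0,\frac12]$ while $0\leq u\leq2b_0$. Hence
$(1-\exp(-s))/b_0\leq u\leq b_0+\frac12$, and so
$-1\leq(\log\bar e)'\leq-(1-\exp(-s))/C$. This proves $(i)$. It also shows that
$g(\bar e)/\bar e$ tends to $1$ exponentially fast. By variation of constants,
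$u(s_0)\in[\frac12,2]$ for large $L$.

$(ii)$ The function $\lambda$ is nondecreasing on $[s_0,s_N[$. While $\lambda$
is constant and $\chi=1$, the evolution matrix over a time $\tau$ is
\[
\exp(-\tau/2)\left[\cosh(b\tau)\,\mathrm{Id}+\frac{\sinh(b\tau)}{b}
\begin{pmatrix}1/2&-\lambda\\1&-1/2\end{pmatrix}\right],\qquad
b=\sqrt{\tfrac14-\lambda}.
\]
Its norm is at most $C(1+\tau)\exp(-\varrho\tau)$.

If $\lambda\leq\frac14$, the interval $[\frac12,2]$ is invariant for
$u'=1-u+\lambda u^2$. Thus $\chi=1$ and $\bar e/2-\lambda\bar y\geq0$, and over
a time $\tau$ the component $\bar e$ is multiplied by at least
$\frac12\exp(-\varrho\tau)$. If $\lambda>\frac14$ and $\chi=1$, then $b$ is
imaginary, and the inverse matrix has norm at most
$C(1+\tau)\exp(\varrho\tau)$. If $\bar y$ reaches $0$, it does so with
$\bar e<0$. From then on $\bar e$ is constant, $\bar e<\bar y<0$, and the
evolution matrix has norm $1$. There are at most $N+1$ such phases, each of
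length $O(L)$. Multiplying the estimates gives $(ii)$.

$(iii)$ Where $\bar e\neq0$ we have $u'=1-u+\lambda\chi u^2$, so
$u'\geq\frac12$ when $u\leq\frac12$. Hence $u\geq\frac12$ as long as
$\bar e>0$. The function $\bar e$ is nonincreasing. Once it is negative, $u$
crosses $\left]-\frac12,\frac12\right[$ at most once, in a time at most $2$.

$(iv)$ Write $c(\theta_0)=c_+\exp(-a)$ with $0\leq a\leq D$. If $jh\leq a$,
then $\lambda\leq\frac14$ and $\varrho=R(a-jh)$ on $[s_j,s_{j+1}[$. The length
of that interval is $L$ times the $dH$-measure of $[jh,(j+1)h]$. The function
$1-2R$ is concave, increasing and zero at the origin, so $R$ varies by at most
$\sqrt h/2$ on any interval of length $h$. Therefore
\[
\int_{s_0}^{s_N}\varrho\geq
L\int_{[0,a]}\Big(R(a-a')-\frac{\sqrt h}{2}\Big)dH(a'),
\]
and \eqref{ren} gives the result.
\end{proof}

\begin{proposition}\label{stab}
If $\omega$ is small and $L$ is large, then $\Xi=|X-\oX|/|\oX|$ satisfies
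$\Xi\leq\exp(-L/C)$ on $[0,s_N]$.
\end{proposition}

\begin{proof}
By continuity, it suffices to prove the bound on an initial interval where
$\Xi\leq1/L$. There \eqref{pert} holds. For later use we only assume
$\Xi(0)\leq C\ell$.

On $[0,s_0]$, the Lipschitz constant of $F$ does not depend on $N$ or $\omega$.
Gronwall's lemma, \eqref{size} and Proposition \ref{ref}$(i)$ give
$\Xi\leq CL\ell\exp(C_0\omega^2L)$, with $C_0$ independent of $N$ and $\omega$.
This is at most $\exp(-L/C)$ if $C_0\omega<1/(4n+4)$.

On $[s_0,s_N]$ we have $|\oX(s)|=|\Phi(s,s_0)\oX(s_0)|\leq\exp(-L/C)$. The
field $F$ differs from that of \eqref{pl} by $O(|X|^2)$. So $X$ solves
\eqref{pl} up to a source bounded by $C(J+\exp(-L/C))|\oX|$. The exceptional
interval of Proposition \ref{ref}$(iii)$ cuts $[s_0,s_N]$ into at most three
pieces. On the two outer pieces, $y$ and $\bar y$ have the same sign, so
$y_+-\bar y_+=\chi(y-\bar y)$. Duhamel's formula and Proposition
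\ref{ref}$(ii)$ then give, for $s'\leq s$ in the same piece,
\[
\Xi(s)\leq L^C\Big(\Xi(s')+\int_{s'}^s\big(J+\exp(-L/C)\big)\Big).
\]
On the middle piece the same inequality follows from Gronwall's lemma, because
its length is at most $2$ and $|\oX|$ varies there by a bounded factor. We
apply the inequality three times and use \eqref{size}.
\end{proof}

\begin{theorem}\label{upper}
Under Assumptions \ref{A1} and \ref{A2}, let $0<\gamma<\gamma_*$. For all large
$k$, there are a gain $0\leq K\leq k$ of the form \eqref{gain} and a time
$t_k$, with $t_k\to0$, such that
\[
|\theta(t)-\hth(t)|\leq k^{-\gamma}\qquad
\text{for all }t\geq t_k\text{ and }\theta_0\in I.
\]
\end{theorem}

\begin{proof}
Choose $L$ so that the bound on $\sup K$ in \eqref{size} equals $k$, and let
$t_k=t_*$. By Propositions \ref{ref} and \ref{stab},
\[
|e(t_k)|\leq L^C\exp\Big(-\frac L2\big(1-\sqrt h\,H(D)\big)\Big).
\]
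If $N$ is large and $\omega$ is small, this is at most $k^{-\gamma}$ for large
$k$. After $t_k$ the gain is zero, so $d_te=-\alpha we$ and $|e|$ does not
increase.
\end{proof}

\subsection{Optimality of the order}\label{sec32}

In this subsection primes denote $d/d\sigma$, and $\sigma_T=T^{n+1}/(n+1)$. The
first proposition compares two trajectories driven by the same gain. Its
constants do not depend on that gain, which cancels in a suitable combination
of the two Riccati equations.

\begin{proposition}\label{comp}
For $i=1,2$, let
\[
E_i'=-Q_i(Z_i)_+,\qquad Z_i'=P_iE_i,\qquad E_i(0)>0,\qquad Z_i(0)=0
\]
on $[0,\sigma_T]$. Here $Q_i\geq0$ is integrable, and $P_i$ is continuous with
values in $[1/C_0,C_0]$. Suppose that $Q_1\leq\mu Q_2$ and $P_2>\nu P_1$, where
$0<\mu<\nu$. Let $\tau_i$ be the first zero of $E_i$, or $\sigma_T$ if there is
none. Then $\tau_2\leq\tau_1$, and the following statements hold with $C$
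depending only on $C_0,\mu,\nu$.
\begin{enumerate}
\item[$(i)$] $E_1/Z_1\geq1/(C\sigma)$ on $\left]0,\tau_2\right]$.
\item[$(ii)$] If $0<r<1$ and $\mu P_1\leq4r(1-r)P_2$ on
$[\sigma_1,\sigma_2]\subset\left]0,\tau_2\right]$, then
\[
Z_1(\sigma_2)\geq C^{-1}(\sigma_2/\sigma_1)^rZ_1(\sigma_1).
\]
\item[$(iii)$] If $\tau_1<\sigma_T$, then
$|E_2(\sigma_T)|\geq Z_2(\tau_2)/(C\tau_1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each $E_i$ is nonincreasing. So $Z_i$ increases up to $\tau_i$ and is
nonincreasing afterwards. We work on the initial interval where $Z_1,Z_2>0$.
There $u_i=E_i/Z_i$ satisfies $u_i'=-P_iu_i^2-Q_i$, and
$\sigma u_i\to1/P_i(0)$ as $\sigma\to0$. For $b\in\{\mu,\nu\}$ let
$W_b=u_1-bu_2$. Since $Q_1\leq bQ_2$,
\begin{equation}
W_b'\geq-P_1u_1^2+bP_2u_2^2.\label{W}
\end{equation}
Wherever $bP_1\leq4r(1-r)P_2$, it follows that
\[
rW_b'+P_1u_1W_b\geq(1-r)P_1u_1^2-bP_1u_1u_2+rbP_2u_2^2\geq0.
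\]
As $Z_1'/Z_1=P_1u_1$, this means that
\begin{equation}
W_bZ_1^{1/r}\ \text{ is nondecreasing.}\label{mono}
\end{equation}

Take first $b=\nu$ and $r=\frac12$. The function $W_\nu$ is positive near $0$,
so it stays positive. In particular $u_1>0$ while $u_2\geq0$, and thus
$\tau_2\leq\tau_1$. For $\sigma\leq\tau_1$,
\[
W_\mu=\Big(1-\frac\mu\nu\Big)u_1+\frac\mu\nu W_\nu>
\Big(1-\frac\mu\nu\Big)u_1\geq0.
\]
Then \eqref{W} gives $(1/W_\mu)'\leq C$. Since $1/W_\mu\to0$ at the origin,
\begin{equation}
W_\mu\geq\frac1{C\sigma}\qquad
\text{as long as }\sigma\leq\tau_1\text{ and }Z_2>0.\label{Wlow}
\end{equation}

On $\left]0,\tau_2\right]$ we have $W_\mu\leq u_1$, which proves $(i)$. Also
$Z_1\geq\sigma E_1/C_0$, so $W_\mu\leq C_0/\sigma$ there. With \eqref{Wlow} and
\eqref{mono} for $b=\mu$, this proves $(ii)$.

For $(iii)$, note that $E_1(\tau_1)=0\geq E_2(\tau_1)$. We claim that
$Z_2(\tau_1)\leq C\tau_1|E_2(\tau_1)|$. This is trivial if $Z_2(\tau_1)\leq0$,
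and otherwise it is \eqref{Wlow} at $\tau_1$. Hence
\[
Z_2(\tau_2)\leq Z_2(\tau_1)+C_0\tau_1|E_2(\tau_1)|
\leq C\tau_1|E_2(\tau_1)|\leq C\tau_1|E_2(\sigma_T)|.\qedhere
\]
\end{proof}

The next proposition handles the first phase, in which the error is not yet
small.

\begin{proposition}\label{order}
Let $G$ be a Lipschitz function of class $C^1$ on $\mathbb{R}_+$, either convex
or concave, with $G(0)=0$ and $G'>0$. Let $q\geq0$ be integrable. For $a>0$,
let
\[
\varphi_a'=q\,(z_a)_+,\qquad z_a'=G(a)-G(\varphi_a),\qquad
\varphi_a(0)=z_a(0)=0.
\]
Then, at each time, $\min\{\varphi_a,a\}$ is nondecreasing in $a$.
\end{proposition}

\begin{proof}
Let $a<b$. Since $\varphi_b$ is nondecreasing in time, it suffices to prove
$\varphi_a\leq\varphi_b$ on the initial interval where both are less than $a$.
There $\psi_a=z_a/G(a)$ satisfies
\[
\psi_a'=1-\frac{G(\varphi_a)}{G(a)}>0,\qquad
\Big(\frac{\psi_a}{\psi_a'}\Big)'
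=1+qG'(\varphi_a)\Big(\frac{\psi_a}{\psi_a'}\Big)^2,\qquad
(\log\psi_a')'=-qG'(\varphi_a)\frac{\psi_a}{\psi_a'},
\]
with $\psi_a(0)=0$ and $\psi_a'(0)=1$. The same holds for $b$. Suppose that
$\varphi_a\leq\varphi_b$ on $[0,\sigma_1]$. We show that the inequality
persists a little longer.

If $q=0$ almost everywhere on $[0,\sigma_1]$, then $z_b>z_a$ just after
$\sigma_1$, which is enough. Otherwise $\varphi_a(\sigma_1)>0$. If $G$ is
concave, comparison of the Riccati equations gives
$\psi_b/\psi_b'\leq\psi_a/\psi_a'$. Hence $\psi_b\geq\psi_a$, and $z_b>z_a$ on
$\left]0,\sigma_1\right]$. If $G$ is convex, the comparison is reversed, and
the third equation gives $\psi_b'\leq\psi_a'$. This reads
$G(\varphi_b)/G(b)\geq G(\varphi_a)/G(a)$. In both cases
$\varphi_b(\sigma_1)>\varphi_a(\sigma_1)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{lower}
Suppose that Assumptions \ref{A1}--\ref{A3} hold.
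\begin{enumerate}
\item[$(i)$] For every $\gamma>\gamma_*$ there is $T_\gamma>0$ such that, for
each $T\in\left]0,T_\gamma\right]$, we have $\mathcal{E}(k,T)\geq k^{-\gamma}$
for all large $k$. Consequently $\gamma_*$ is the supremum of the attainable
orders.
\item[$(ii)$] For every sufficiently small $T>0$, the infimum of $\err(K,T)$
over all constant gains is positive.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a large perfect square $N$ and let $h=D/N>0$. For $0\leq j\leq N$, the
index $j$ will refer to the trajectory whose initial rate in $I$ has
sensitivity $c_+\exp(-jh)$. Let $T$ be small, depending on $N$, and let
$0\leq K\leq k$ with $k>0$. We may assume that $\err(K,T)\leq T$, since
otherwise there is nothing to prove. No constant below depends on $K$ or $k$.

\medskip\noindent\emph{Step 1: the error equations.}
The function $(\theta-\hth)\exp(\int_0^t\alpha w)$ is nonincreasing. Hence
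$0\leq\hth\leq\theta_0+CT$ on $[0,T]$, and $v,\hv=v_0+O(\sigma)$. We use the
coordinate
\[
\xi(\theta)=\log\frac{1+\eps}{1+\eps-\theta},
\]
and write $\xi,\hxi,\xi_0$ for its values at $\theta,\hth,\theta_0$. Define $G$
on $[0,\xi(\theta_+)]$ by
\[
G(\xi(\theta))=\frac{f(0,0,v_0)-f(0,\theta,v_0)}{v_0},
\qquad\text{so that}\qquad G'(\xi(\theta))=c(\theta),
\]
and extend it affinely as a $C^1$ function. It is convex or concave by
Assumption \ref{A3}. Let $G[a,b]$ be the mean of $G'$ between $a$ and $b$. With
$z=(\hv-v)/v_0$, we have
\[
d_t(\xi-\hxi)=-a_1(\xi-\hxi)-K\frac{v_0}{\hv}z_+,\qquad
d_tz=t^n\big(\widetilde P\,(\xi-\hxi)-a_2z\big).
\]
Here $a_1,a_2,\widetilde P$ are bounded continuous difference quotients, and
$\widetilde P=G[\hxi,\xi]+O(T)$. Set
\[
E=(\xi-\hxi)\exp\Big(\int_0^ta_1\,dt\Big),\qquad
Z=z\exp\Big(\int_0^\sigma a_2\,d\sigma\Big),\qquad q=\frac K{t^n}.
\]
The function $q$ is integrable, because $q\,d\sigma=K\,dt$. We obtain
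$E(0)=\xi_0$, $Z(0)=0$ and
\begin{equation}
E'=-qMZ_+,\quad Z'=PE,\quad M=1+O(T),\quad
P=G[\min\{\hxi,\xi_0\},\xi_0]+O(T).\label{EZ}
\end{equation}

\medskip\noindent\emph{Step 2: the coefficients are ordered.}
Let $m(\sigma)=\int_0^\sigma\tau q(\tau)\,d\tau$. While $E>0$ we have
$Z\geq\sigma E/C$, so $E\leq C\exp(-m/C)$. Therefore
\begin{equation}
P=c(\theta_0)+O\big(T+\exp(-m/C)\big).\label{late}
\end{equation}
We also compare $(\hxi,z)$ with the solution $(\varphi_{\xi_0},z_{\xi_0})$ of
Proposition \ref{order}. We have $|z|\leq C\sigma$ and
\[
d\hxi=O(1)\,dt+(1+O(T))\,qz_+\,d\sigma,\qquad z'=G(\xi_0)-G(\hxi)+O(T).
\]
Let $B(\sigma)=T+\sup_{[0,\sigma]}|\hxi-\varphi_{\xi_0}|$. Then
$|z-z_{\xi_0}|\leq C\sigma B$ and $B\leq CT+C\int_0^\sigma B\,dm$. Gronwall's
lemma gives
\begin{equation}
P=G[\min\{\varphi_{\xi_0},\xi_0\},\xi_0]+O\big(T\exp(Cm)\big).\label{early}
\end{equation}
The constants in \eqref{EZ}--\eqref{early} do not depend on $T$.

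On $[0,\xi(\theta_+)]^2$, the function $G[\cdot,\cdot]$ is strictly monotone in
each argument, in the same direction as $c$. By compactness there is
$\omega>0$, depending on $N$, such that $1+3\omega\leq\exp(h)$ and
\[
G[a,\xi_{0,i}]\geq(1+3\omega)\,G[a,\xi_{0,j}]
\qquad\text{for }i<j\text{ and }a\in[0,\xi(\theta_+)].
\]
By Proposition \ref{order}, the main term of \eqref{early} for the index $i$ is
then at least $1+3\omega$ times that for the index $j$. Choose $m_*\geq1$
large, and then $T$ small. We use \eqref{early} where $m\leq m_*$ and
\eqref{late} where $m\geq m_*$. For all $i<j$, this gives
\begin{align}
&M_j\leq(1+\omega)M_i,\quad P_i>(1+2\omega)P_j
&&\text{on }[0,\sigma_T],\label{ord1}\\
&(1+\omega)P_j\leq\exp(-(j-1-i)h)\,P_i
&&\text{where }m\geq m_*.\label{ord2}
\end{align}
So Proposition \ref{comp} applies with $(j,i)$ in place of $(1,2)$,
$\mu=1+\omega$ and $\nu=1+2\omega$. In particular
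$\tau_0\leq\tau_1\leq\dots\leq\tau_N$. From now on $C$ may depend on $N$.

\medskip\noindent\emph{Step 3: one inequality for each trajectory.}
We have $E(0)-E(\sigma)\leq Cm(\sigma)$ and
$m(\sigma)\leq Ck\sigma^{(n+2)/(n+1)}$. Let
\[
\delta=\min\big\{\sigma_T,\ k^{-(n+1)/(n+2)}/C_1\big\}
\]
with $C_1$ large. Then $m(\delta)\leq1$, $\tau_0\geq\delta$ and
$Z_j(\delta)\geq\delta/C$. Put
\[
\tau_{-1}=\delta,\qquad\Delta_i=\log\frac{\tau_i}{\tau_{i-1}}\geq0,\qquad
S=\sum_{i=0}^N\Delta_i=\log\frac{\tau_N}{\delta}.
\]

Fix $1\leq j\leq N-1$. On the part of $[0,\tau_{j-1}]$ where $m\leq m_*$,
Proposition \ref{comp}$(i)$ gives $-(\log E_j)'\leq C\sigma q$. Hence
$E_j\geq1/C$ and $Z_j\geq\sigma/C$ there. On the part of $[\tau_{i-1},\tau_i]$
where $m\geq m_*$, with $i<j$, we apply Proposition \ref{comp}$(ii)$ with
$r=1-R((j-1-i)h)$. This is allowed by \eqref{ren} and \eqref{ord2}. Since
$r<1$, the two estimates combine to give
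\begin{equation}
\log Z_j(\tau_{j-1})\geq\log\delta
+\sum_{i=0}^{j-1}\big(1-R((j-1-i)h)\big)\Delta_i-C.\label{growth}
\end{equation}

Call $j$ regular if $\tau_{j+1}<\sigma_T$ or $\tau_{j-1}=\sigma_T$. At most two
indices are not regular. For a regular index,
\[
|E_j(\sigma_T)|\geq\frac{Z_j(\tau_{j-1})}{C\tau_{j+1}}.
\]
In the first case this follows from Proposition \ref{comp}$(iii)$ for the pair
$(j+1,j)$, since $Z_j(\tau_j)\geq Z_j(\tau_{j-1})$. In the second case it is
Proposition \ref{comp}$(i)$ for the pair $(j,j-1)$. Moreover
$|E_j(\sigma_T)|\leq C\err(K,T)$. With \eqref{growth}, we obtain
\begin{equation}
\log\frac1{\err(K,T)}\leq\sum_{i=0}^{j-1}R((j-1-i)h)\Delta_i+\Gamma_j+C,
\label{key}
\end{equation}
where $\Gamma_j=\Delta_j+\Delta_{j+1}$. In particular the left-hand side is at
most $S+C$. So \eqref{key} also holds for the other indices if we set
$\Gamma_j=S$ for them. In total, $\sum_j\Gamma_j\leq4S$.

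\medskip\noindent\emph{Step 4: summation against a renewal sequence.}
Let $\pi_l$ be the probability that the random walk started at $0$, with steps
$\lceil Y_i/h\rceil$, visits $l$. Since
$\mathbb{P}(\lceil Y_1/h\rceil>l)=2R(lh)$, the last-visit decomposition gives
$\sum_{l=0}^p\pi_{p-l}R(lh)=\frac12$ for every $p\geq0$. Let
$\Pi_p=\pi_0+\dots+\pi_{p-1}$. For $1\leq p\leq N-1$, we multiply \eqref{key}
by $\pi_{p-j}$ and sum over $1\leq j\leq p$:
\[
\Pi_p\log\frac1{\err(K,T)}\leq\frac S2+\sum_{j=1}^p\pi_{p-j}\Gamma_j+C.
\]
We have $\Pi_p\leq H(D)$. So the middle terms, summed over $p$, add up to at
most $4SH(D)$. For some $p\in[N-\sqrt N,N-1]$, the middle term is therefore at
most $4SH(D)/\sqrt N$. For that $p$,
\[
\Pi_p\geq\sum_{j\geq0}\mathbb{P}\big(Y_1+\dots+Y_j\leq(N-\sqrt N-1-j)h\big).
\]
The right-hand side tends to $H(D)$ as $N\to\infty$, by dominated convergence.
We have proved that
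\begin{equation}
\log\frac1{\err(K,T)}\leq\Big(\frac1{2H(D)}+o_N(1)\Big)S+C,\label{final}
\end{equation}
where $o_N(1)$ depends only on $N$ and $D$ and tends to $0$ as $N\to\infty$.

\medskip\noindent\emph{Step 5: conclusion.}
For $k\geq1$ we have $S\leq\frac{n+1}{n+2}\log k+C$. Taking $N$ large in
\eqref{final} gives the bound in $(i)$. The last assertion of $(i)$ follows
from this bound and Theorem \ref{upper}.

For $(ii)$, the case $K=0$ is clear, so let $K\equiv k>0$. If
$\delta=\sigma_T$, then $S=0$. Otherwise we use $Z_N\geq\delta/C$ on
$[\delta,\tau_N]$. Integrating the equation for $E_N$, and writing $t(\sigma)$
for the original time, we get
\[
t(\tau_N)-t(\delta)\leq\frac{C}{k\delta}\leq C\,t(\delta).
\]
Thus $S\leq C$, and \eqref{final} bounds $\err(K,T)$ from below independently
of $k$.
\end{proof}

\subsection{Numerical evaluation of the order}\label{sec33}

As $D\to0$, the order $\gamma_*$ tends to $(n+1)/(2n+4)$. Under Assumption
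\ref{A3} and for $n=0$, any uncertainty on $\theta_0$, however small, therefore
keeps the attainable orders below $1/4$. As $D\to\infty$, the elementary
renewal theorem gives $H(D)\sim D/\mathbb{E}Y_1=D/(2-2\log2)$. So $\gamma_*$
decays only like $1/D$. By contrast, if $\kappa$ were kept equal to $1/4$, the
least sensitive reference trajectory would decay at the rate
$R(D)\sim\frac14\exp(-D)$.

One parameter set used in \cite{source} has $\beta$ proportional to
$(1-\cos10\pi t)(t-0.75)^2(2-\theta)$, with $\eta v_{\max}=1/(1+\eps)$,
$\eps=10^{-4}$ and $v_0=0.05$. Its initial rates lie in $I=[0.05,0.75]$. Then
$n=2$, and $c$ is proportional to
\[
20(1+\eps-\theta)+\frac{1-\eps^2}{1+\eps-\theta}.
\]
This is positive and strictly decreasing on $[0,0.75]$, so both theorems apply,
with $D\approx0.80$. On $\left]0,D\right]$, the density of $Y_1$ lies between
$0.98$ and $1$ times $\exp(-3a/4)/(2\sqrt a)$. The convolution powers of this
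last function are multiples of gamma densities. Summing them gives
$H(D)\approx2.7$ and $\gamma_*\approx0.14$. This is an asymptotic order and
does not predict the error at $k=10^3$. For $v_0=0.5$, which is also used in
\cite{source}, $c$ is not monotone and only Theorem \ref{upper} applies.

\section{High-gain observation for the spatial model}\label{sec4}

We now show that diffusion does not spoil the construction.

\begin{assumption}\label{A4}
The domain $U$ is bounded and smooth. The matrix $A=A(x)$ is smooth, symmetric
and positive definite on $\overline U$. Assumptions \ref{A1} and \ref{A2} hold
at every $x\in\overline U$, with the stated regularity holding jointly in all
variables. The function $v_0$ is Lipschitz.
\end{assumption}

The sensitivity now depends on $x$. We set
\[
c_+(x)=\max_Ic(x,\cdot),\qquad
D=\max_{x\in\overline U}\log\frac{c_+(x)}{\min_Ic(x,\cdot)},
\]
define $\gamma_*$ by \eqref{gstar}, and use the gain \eqref{gain} with $c_+(x)$
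in place of $c_+$. Solutions are mild solutions in $C(\overline U)$. They are
global, by the maximum principle and the bounds in the proof of Proposition
\ref{wp}.

Let $\cA=1-\dv(A\nabla\,\cdot)$, with the no-flux condition. We use two known
facts. First, $-\cA$ generates an analytic semigroup on $C(\overline U)$
\cite{stewart}, of norm at most $\exp(-t)$. Hence there is a sector
$\Sigma=\{|\arg\zeta|\leq\phi\}$, with $0<\phi<\pi/2$, such that
$\|(\zeta-\cA)^{-1}\|\leq C/|\zeta|$ on $\partial\Sigma$. Second, for $t\leq1$
the kernel of this semigroup is at most $Ct^{-3/2}\exp(-|x-x'|^2/(Ct))$
\cite[Section 3.2]{davies}.

\begin{proposition}\label{diff}
Let $\lambda,\chi,\Lambda$ be those of the reference trajectory built from the
data at one point of $\overline U$. Let $\Phi_\cA$ be the evolution operator on
$C(\overline U)^2$ of
\[
e'=-J\cA e-\lambda\chi y,\qquad y'=e-y,
\]
where primes denote $d/ds$. For large $L$ and $s_0\leq s'\leq s\leq s_N$, we
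have $\|\Phi_\cA(s,s')\|\leq L^C\Lambda(s,s')$.
\end{proposition}

\begin{proof}
Let $\Phi_\zeta$ be the evolution matrix obtained by replacing $\cA$ with a
complex number $\zeta$. It is entire in $\zeta$, and $\Phi_0=\Phi$. We first
show that
\begin{equation}
\|\Phi_\zeta(s,s')\|\leq L^C\Lambda(s,s')
\qquad\text{uniformly in }\zeta\in\Sigma.\label{scalar}
\end{equation}
On $[s_0,s_N]$, $J$ is comparable with $J_0=(\delta\exp s)^{1/(n+1)}$. We take
$C_1$ large and split the time interval into three parts.
\begin{itemize}
\item Where $|\zeta|J_0\leq L^{-C_1}$, the integral of $|\zeta|J$ is
$O(L^{-C_1})$. The bound follows from Proposition \ref{ref}$(ii)$, Duhamel's
formula and Gronwall's lemma.
\item The part where $L^{-C_1}\leq|\zeta|J_0\leq C_1$ has length $O(\log L)$,
and the coefficients are bounded on it. So $\|\Phi_\zeta\|$ and $1/\Lambda$ are
at most $L^C$ there.
\item Where $|\zeta|J_0\geq C_1$, we have
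$J\operatorname{Re}\zeta\geq b+\frac12$ with $b=2\max\lambda$. Then
$(|e|+b|y|)'\leq-\frac12(|e|+b|y|)$. This suffices because
$\varrho\leq\frac12$.
\end{itemize}
Multiplying the three estimates proves \eqref{scalar}.

If $s-s'\leq1$, the proposition follows directly from Gronwall's lemma. Let
$s-s'\geq1$, and set
\[
\Phi_\infty=\operatorname{diag}(0,\exp(s'-s)),\qquad
\Psi(\zeta)=\Phi_\zeta-\frac{\Phi_0+\zeta\Phi_\infty}{1+\zeta}.
\]
For $\zeta\in\Sigma$, Duhamel's formula gives
$\|\Phi_\zeta-\Phi_0\|\leq\exp(CL)|\zeta|$. Since $J\geq\exp(-CL)$, solving the
equation for $e$ and then the equation for $y$ gives
$\|\Phi_\zeta-\Phi_\infty\|\leq\exp(CL)/|\zeta|$. Thus
\begin{equation}
\|\Psi(\zeta)\|\leq\exp(CL)\min\{|\zeta|,1/|\zeta|\}.\label{tails}
\end{equation}
We now have
\[
\Phi_\cA=(\Phi_0+\Phi_\infty\cA)(1+\cA)^{-1}
+\frac1{2\pi i}\int_{\partial\Sigma}\Psi(\zeta)(\zeta-\cA)^{-1}d\zeta.
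\]
Indeed, both sides are bounded on $L^2(U)^2$, and they agree on the
eigenfunctions of $\cA$ by Cauchy's formula. The first term has norm at most
$L^C\Lambda$ on $C(\overline U)^2$. The part of the contour where
$|\log|\zeta||\leq C_2L$ has measure $O(L)$ for $|d\zeta|/|\zeta|$, and so
contributes at most $L^C\Lambda$ by \eqref{scalar}. By \eqref{tails}, the rest
contributes at most $\exp(-s_N/2)\leq\Lambda$ if $C_2$ is large.
\end{proof}

\begin{theorem}\label{spatial}
Suppose that Assumption \ref{A4} holds. Let $\theta_0$ range over the functions
$\overline U\to I$ whose Lipschitz constant is at most a given number.
\begin{enumerate}
\item[$(i)$] Let $0<\gamma<\gamma_*$. For all large $k$, there are a gain
$0\leq K(t,x)\leq k$ and a time $t_k$, with $t_k\to0$, such that
\[
\|\theta(t,\cdot)-\hth(t,\cdot)\|_{L^\infty(U)}\leq k^{-\gamma}
\]
for all $t\geq t_k$ and all such $\theta_0$.
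\item[$(ii)$] Suppose also that $\alpha,w,\beta,\eta,v_0$ do not depend on $x$
and that Assumption \ref{A3} holds. Then the gains in $(i)$ can be taken
independent of $x$, and no gains independent of $x$ satisfy $(i)$ with an order
$\gamma>\gamma_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Define $X=(e,y)$ at each point as in subsection \ref{sec31}. Then
\[
X'=(-J\cA e,0)+\cN(s,x,X),
\]
where $\cN$ is the right-hand side of \eqref{exact} plus $(Je,0)$. We compose
$\cN$ with the projection of $(e,y)$ onto the rectangle
$\{|\theta-e|\leq1,\ |y|\leq C_3\}$. Here $C_3$ exceeds $1+\sup|\oX|$ for every
reference trajectory. The truncated field and its Lipschitz constant are
bounded by $C(1+J)$. For now, let $X$ denote the solution of the truncated
system.

Fix $x_0\in\overline U$. Let $F$ and $\oX$ be built from the data at $x_0$, and
truncate $F$ in the same way. Choose a continuous function
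$\psi:\overline U\to[0,1]$ equal to $1$ for $|x-x_0|\leq\ell$ and to $0$ for
$|x-x_0|\geq2\ell$. Let $X^\flat$ solve
\[
(X^\flat)'=(-J\cA e^\flat,0)+\psi\cN(s,x,X^\flat)+(1-\psi)F(s,X^\flat),
\qquad X^\flat(0)=\psi X(0)+(1-\psi)\oX(0).
\]
The Gaussian bound gives $|\theta(t,x)-\theta_0(x)|\leq C\sqrt t$. So, for
$t\leq t_*$ and $x$ in the support of $\psi$, the data entering $\cN$ are
within $C\ell$ of the frozen ones. As long as
$\Xi=\|X^\flat-\oX\|_\infty/|\oX|$ is at most $1/L$, it follows that at every
point
\[
(X^\flat)'=\big(-J\cA(e^\flat-\bar e),0\big)+F(s,X^\flat)+\mathbf r,\qquad
|\mathbf r|\leq C(J+\ell)|\oX|.
\]
Here we used $\cA\bar e=\bar e$. Also $\Xi(0)\leq C\ell$. The proof of
Proposition \ref{stab} now applies in the supremum norm. Its two Gronwall steps
remain valid because the semigroup is a contraction, and its Duhamel step uses
Proposition \ref{diff} in place of the bound on $\Phi$. Hence
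$\Xi\leq\exp(-L/C)$ on $[0,s_N]$.

Next we compare $X$ and $X^\flat$ in the norm
\[
\|\varphi\|_*=\sup_x|\varphi(x)|\exp(-|x-x_0|/\ell^2).
\]
By the Gaussian bound, the semigroup is uniformly bounded in this norm for
$t\leq t_*\leq C\ell^4$. The two systems and their initial data coincide for
$|x-x_0|\leq\ell$. Gronwall's lemma therefore gives
$\|X-X^\flat\|_*\leq\exp(CL-1/\ell)$. Now $1/\ell$ grows exponentially with
$L$, while $|\oX|\geq\exp(-CL)$. Thus
\[
|X(s,x_0)-\oX(s)|\leq\exp(-L/C)|\oX(s)|\qquad\text{on }[0,s_N].
\]
All constants are uniform in $x_0$ and $\theta_0$. So the truncation is never
active, and $X$ is the true error. We choose $N$, $\omega$ and $L$ as in the
proof of Theorem \ref{upper}. After $t_*$ the gain vanishes, and $\|e\|_\infty$
is nonincreasing by the maximum principle.

$(ii)$ Here $c_+$ is constant, so the gains of $(i)$ do not depend on $x$. For
any gain independent of $x$, constant initial rates give solutions of the
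within-host system. We conclude by Theorem \ref{lower}.
\end{proof}

\section{Conclusion and prospects}\label{sec5}

The dependence of the gain on time is essential for the volume observer of
\cite{source}. For the within-host model with smooth coefficients and a
positive, strictly monotone sensitivity, constant gains leave a worst-case
error at short times that stays away from zero. Gains programmed in advance
attain every order below $\gamma_*$ and none above it. The renewal function
enters twice. It gives the duration of the stages of the gain, and it gives the
weights with which the inequalities of the lower bound are added.

Three questions remain. Our lower bound is proved for short horizons, and we do
not determine the behaviour of $\mathcal{E}(k,T)$ for one fixed large $T$. In
the spatial model, we do not exclude that gains varying rapidly in $x$ do
better than $\gamma_*$. Finally, we have assumed exact measurements. It would
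be useful to know how the schedule \eqref{gain} should change under noise of
the kind studied in \cite{filter}.

\end{document}
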